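# A worst-case dimension threshold for the efficiency gain of modal regression in partially linear models with asymmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Local modal regression with a fixed Gaussian kernel can have a smaller asymptotic variance than least squares in a partially linear model. Yang, Li and Yang (2020) studied this gain for $p_n=o(\sqrt n)$ linear covariates. We find the order of the largest dimension at which an estimator of one coefficient can retain it, in the worst case over covariate distributions. The errors have conditional mean zero and conditional modal score zero, and may be asymmetric and covariate dependent. The nonparametric component has bounded second derivatives in at most three variables, and the covariate of interest has a partially linear regression on the others. If $p_n=o(n\log\log n/\log n)$, then under low-order moment conditions a debiased estimator attains the modal variance, up to a term that vanishes when the curvature of the modal criterion is constant. If $p_n\ge(3+\delta)n\log\log n/\log n$, no estimator has a worst-case asymptotic variance below that of least squares. This holds over arbitrarily small neighbourhoods of a regular symmetric unimodal error density, such as $t_3$ or a contaminated normal. Without the mean condition, uniform root-$n$ consistency is already impossible when $p_n$ is a large multiple of $n/\log n$.

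**Keywords** Partially linear models · Modal regression · Minimax lower bound · Incidental parameters

## 1 Introduction

This paper concerns the partially linear model (PLM)

$$Y=X^T\beta+f(Z)+\varepsilon, \tag{1}$$

in which $X=(x_1,\ldots,x_{p_n})^T$ has a growing dimension, $Z\in\mathbb R^q$, and $f$ is unknown (Engle et al. 1986; Robinson 1988). Write $U=(X,Z)$. Let $\phi_h$ be the $N(0,h^2)$ density for a fixed bandwidth $h$, and put $\psi=\phi_h'$. Local modal regression (LMR; Yao et al. 2012) maximizes the sum of $\phi_h$ over the residuals. Its estimating equation and that of least squares (LS) are both unbiased when

$$E(\varepsilon\mid U)=0,\qquad E\{\psi(\varepsilon)\mid U\}=0. \tag{2}$$

Symmetry of the errors is sufficient for (2), but not necessary. Yang et al. (2020) work under (2) and give a normal limit for LMR when $p_n=o(\sqrt n)$. For heavy-tailed errors its variance can be much smaller than that of LS. On the other hand, LS remains root-$n$ consistent with far more regressors (Cattaneo et al. 2018). We ask how large $p_n$ can be before the gain over LS is lost to every estimator.

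Dimension conditions for particular estimators have a long history. For M-estimators with identically distributed errors, see Huber (1973), Portnoy (1985) and Mammen (1989). Lei et al. (2018) obtained coordinatewise normality with $p_n$ proportional to $n$, under conditions on the design. In general, however, nonlinear estimating equations create a bias of order $p_n/n$. Cattaneo et al. (2019) removed it by the jackknife for $p_n=O(\sqrt n)$. Lin et al. (2024) showed that the jackknife works for general Z-estimators up to about $n^{2/3}$. Bonhomme et al. (2024) constructed corrections of any fixed order in likelihood models. Using corrections of growing order, Chang and Kuchibhotla (2026) reached $p_n\log^2n=o(n)$ for linear projection parameters. These results do not determine the limit of what is possible under (2).

We show that this limit has the order

$$p_n^*=\frac{n\log\log n}{\log n}.$$

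There are three results. First, for $p_n=o(p_n^*)$ we construct an estimator of $\beta_1$ that has the LMR limit law when the modal curvature is constant, and is close to it when the curvature is nearly constant. It needs the smoothness, moment and regression conditions of Sect. 2.2, but no condition on the distribution of $(x_2,\ldots,x_{p_n})$. Second, if $\liminf p_n/p_n^*>3$, no estimator improves on the LS variance in the local minimax sense. The neighbourhoods in this statement contain asymmetric errors, and the covariate distribution is unknown. Third, if the mean condition is dropped, uniform root-$n$ consistency fails at a large multiple of $n/\log n$.

The threshold reflects the Gaussian kernel, whose Taylor coefficients decay roughly like $(j!)^{-1/2}$. With $n/p_n$ observations per parameter, a number of terms of order $n/p_n$ can be estimated without bias. The remainder is negligible once $(n/p_n)!$ exceeds a suitable power of $n$.

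Several tools are borrowed. Unbiased estimation of a Taylor polynomial from independent subsamples is classical; see Nemirovski (2000). The duality argument in Lemma 1 is modelled on Steinhardt et al. (2018). The lower bound uses the grouped design of Neyman and Scott (1948), with moment matching and Poissonization in the manner of Lepski et al. (1999) and Wu and Yang (2016). Its main new ingredient is a family of error laws that is cubic in its centre and satisfies both parts of (2) exactly.

Section 2 presents the estimator and Sect. 3 the lower bound. Section 4 removes the mean condition, and Sect. 5 discusses the scope of the results. Proofs are in the Appendix.

## 2 Debiased estimation procedure

### 2.1 Debiased LMR for PLM

Let $(X_i,Z_i,Y_i)$, $i\le n$, be independent and identically distributed, with $Z_i\in[0,1]^q$ and $q\le3$. Put $\mu_i=X_i^T\beta+f(Z_i)$. Divide $[0,1]^q$ into cubes of side $1/\lceil n^{3/10}\rceil$. Let $W_i$ consist of $X_i$ followed by a basis of the piecewise linear functions on these cubes, evaluated at $Z_i$. Its dimension is $P_n=p_n+O(n^{9/10})$.

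Let $\widehat T\in\mathbb R^n$ be the residual from regressing the first column of this design on the other columns, and put $c=\widehat T/\|\widehat T\|^2$. The LS estimator of $\beta_1$ is $\sum_ic_iY_i$. We modify it in three steps.

**Step 1** Put $d=\lceil2\log n/\log\log n\rceil$ and $M=\lfloor n/(20d)\rfloor$. Split the sample into two halves, and fix $10d$ disjoint blocks of size $M$ in each half. For a block $b$, let $\Gamma_b=\sum_{l\in b}W_lW_l^T$, with pseudoinverse $\Gamma_b^+$. Let $I_b$ be a largest subset of the opposite half such that

$$\sum_{i\in I_b}W_iW_i^T\preceq\frac{8n}{M}\Gamma_b,\qquad \max_{i\in I_b}W_i^T\Gamma_b^+W_i\le1. \tag{3}$$

Ties are broken by a fixed rule. For $i\in I_b$, define the block fit $\widehat\mu_{ib}=W_i^T\Gamma_b^+\sum_{l\in b}W_lY_l$.

**Step 2** Let $I$ be the set of observations with at least $5d$ block fits. For $i\in I$, let $\widetilde\mu_i$ be a median of the first $3d$ fits. Let $\mathcal B_i$ index the next $2d$ fits, and let $\bar\mu_i$ be their average. Write $s_j$ for the average of all products of $j$ distinct entries of a vector, with $s_0=1$. Define

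$$\widehat\psi_i=\sum_{j=0}^{d-1}\frac{\psi^{(j)}(Y_i-\widetilde\mu_i)}{j!}\,s_j(\widetilde\mu_i-\widehat\mu_{ib}:b\in\mathcal B_i). \tag{4}$$

**Step 3** With $\widehat F=n^{-1}\sum_{i\in I}\psi'(Y_i-\bar\mu_i)$, set

$$\widehat\beta_1=\sum_{i\in I}c_i\left(\bar\mu_i+\widehat\psi_i/\widehat F\right)+\sum_{i\notin I}c_iY_i. \tag{5}$$

If a denominator vanishes, set $\widehat\beta_1=0$.

### 2.2 Theoretical properties

Let $F(U)=E\{\psi'(\varepsilon)\mid U\}$, which we call the modal curvature. Let $G(U)=E\{\psi(\varepsilon)^2\mid U\}$, $F_0=EF(U)$ and $X_{-1}=(x_2,\ldots,x_{p_n})^T$. The distribution may change with $n$, subject to the following conditions with a fixed $L\ge1$.

(C1) $Z\in[0,1]^q$ with $q\le3$, and the second derivatives of $f$ are bounded by $L$.

(C2) $x_1=\gamma^TX_{-1}+f_1(Z)+T$, where the second derivatives of $f_1$ are bounded by $L$, $E(T\mid X_{-1},Z)=0$, $ET^2=1$ and $E|T|^3\le L$.

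(C3) Both equalities in (2) hold.

(C4) $E(\varepsilon^2\mid U)\le L$ and $F_0\le-1/L$.

*Remark 1* The bandwidth condition (A2) of Yang et al. (2020) also requires $q\le3$. Condition (C2) covers a randomized $x_1$, and Gaussian covariates with a suitably smooth mean in $Z$ and constant covariance. The equality $ET^2=1$ only fixes the scale. The vector $X_{-1}$ may be discrete, collinear or without moments, and $\beta$ need not be sparse or bounded.

**Theorem 1** *Assume (C1)–(C4), let $h$ be fixed, and suppose $p_n=o(p_n^*)$. Put $\eta_n=\operatorname{ess\,sup}|F(U)-F_0|$. Then*

$$\sqrt n(\widehat\beta_1-\beta_1)=\frac1{F_0\sqrt n}\sum_{i=1}^nT_i\psi(\varepsilon_i)+B_n+o_p(1),$$

*where $EB_n=0$, $EB_n^2\le C\eta_n^2$, and $C$ depends only on $h$ and $L$. In particular, if $\eta_n\to0$ and $E\{T^2G(U)\}/F_0^2\to v$, then $\sqrt n(\widehat\beta_1-\beta_1)\to N(0,v)$ in distribution.*

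When $F(U)$ is constant, $E\{T^2G(U)\}/F_0^2$ is the first diagonal entry of the covariance matrix in Theorem 2 of Yang et al. (2020). Theorem 1 holds along every sequence of distributions satisfying its conditions, so the expansion is uniform over them.

## 3 Minimax lower bound

### 3.1 Local minimax risk for PLM

Fix an error density $g$ satisfying the following condition.

(D) The density $g$ is even, absolutely continuous and nonincreasing on $(0,\infty)$. It has finite variance $\sigma^2$ and finite Fisher information. Moreover, $g(y)\ge c_0\exp\{-y^2/(4\tau^2)\}$ for some $c_0,\tau>0$.

Examples are the contaminated normal, logistic, Laplace and $t_\nu$ densities with $\nu>2$. Under (D), $\int\psi'g=-\int\psi g'<0$. The LMR variance at $g$ is

$$V_h=\frac{\int\psi^2g}{(\int\psi'g)^2}.$$

Let $\mathcal P_n(g,\eta)$ contain all distributions satisfying (1) and (C1)–(C3) whose conditional error density obeys

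$$\int(1+y^2)\,|g(y\mid U)-g(y)|\,dy\le\eta \tag{6}$$

almost surely. With the infimum taken over all estimators, define

$$\mathcal R_n(\eta,A)=\inf_{\widetilde\beta_1}\ \sup_{\mathcal P_n(g,\eta)}E\min\{n(\widetilde\beta_1-\beta_1)^2,A\}.$$

### 3.2 Theoretical properties

**Theorem 2** *Let $h$ be fixed and let $g$ satisfy (D).*

(a) *If $p_n=o(p_n^*)$, then $\limsup_n\mathcal R_n(\eta,A)\le V_h+C\eta$ for all $A$ and all sufficiently small $\eta$, where $C$ depends only on $g,h,L$.*

(b) *If $\liminf_np_n/p_n^*>3$, then for every $\eta>0$,*

$$\lim_{A\to\infty}\liminf_{n\to\infty}\mathcal R_n(\eta,A)\ge\sigma^2.$$

(c) *If $p_n=o(n)$, the worst-case risk of LS has upper limit at most $\sigma^2+\eta$ for every $A$.*

Parts (b) and (c) show that LS is locally asymptotically minimax, as $\eta\downarrow0$, when $\liminf p_n/p_n^*>3$ and $p_n=o(n)$. For example, take the density $0.9N(0,1)+0.1N(0,10)$ used in the simulations of Yang et al. (2020), and let $h^2=5$. The local minimax variance is at most $V_h<1.28$ in the range of (a). It equals $1.9$ in the common range of (b) and (c).

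*Remark 2* In the proof of (b), $x_1$ is a random sign, $f$ is constant, and the other relevant covariates are group indicators. The error density depends only on $x_1$ and the group. It is at most twice a small translate of $g$, so it has every moment that $g$ has. Thus the bound does not rely on a rough nonparametric component or on tails heavier than those of $g$.

## 4 Extension

The estimator (5) uses the mean condition to obtain unbiased block fits. The next result shows that this condition cannot be removed. Define $\mathcal R_n'(\eta,A)$ in the same way as $\mathcal R_n(\eta,A)$, but require only the second equality in (2).

**Theorem 3** *Let $h$ be fixed, let $g$ satisfy (D), and let $\eta>0$. There is a constant $C_0$ such that, if $p_n\ge C_0n/\log n$, then $\mathcal R_n'(\eta,A)\to A$ for every $A>0$. Hence no estimator of $\beta_1$ is uniformly root-$n$ consistent.*

For $n/\log n\ll p_n\ll p_n^*$, the modal variance is therefore attainable under both conditions in (2), while the modal condition alone does not even permit the root-$n$ rate.

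## 5 Concluding discussion

Under (C1)–(C4), with nearly constant modal curvature, the efficiency gain of fixed-bandwidth LMR extends from dimension $o(\sqrt n)$ to $o(n\log\log n/\log n)$. No estimator can improve this order in the worst case.

The lower bound uses an unknown covariate distribution and slightly asymmetric errors. It does not assert the same threshold for a particular design, such as a Gaussian one, or when the errors are known to be symmetric. We have not determined the exact constant in the threshold, nor an upper bound matching Theorem 3. The estimator (5) was designed to establish attainability, and we make no claim about its performance in moderate samples.

## Appendix: Proofs of Theorems

The constant $C$ may change from line to line and never depends on $n$. Theorem 1 requires the following lemma.

**Lemma 1** *Suppose $P_n\le M$. For any distribution of $W_i$ and each block $b$, the expected number of observations in the opposite half that lie outside $I_b$ is at most $Cn\sqrt{P_n/M}$.*

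*Proof of Lemma 1* Let $\mathbb P$ and $\mathbb P'$ be the empirical measures of the block and of the opposite half, whose size is $n_1$. Put

$$\Delta=M^{-1}+\sup_{v\in\mathbb R^{P_n},\,t\ge0}\left|(\mathbb P'-\mathbb P)\{(v^TW)^2>t\}\right|.$$

Each set here is a union of two disjoint half-spaces. For a class of VC dimension $k$, the expected uniform deviation of an empirical measure based on $M$ points is at most $C\sqrt{k/M}$ (Vershynin 2018, Theorem 8.3.23). Hence $E\Delta\le C\sqrt{P_n/M}$.

Let $V\succeq0$ satisfy $\operatorname{tr}(V\Gamma_b)\le M$, and draw $v\sim N(0,V)$. A standard normal $\xi$ has $E\min(\xi^2,1)>1/2$. Since $\min(x,1/\Delta)=\int_0^{1/\Delta}1\{x>t\}\,dt$ for $x\ge0$,

$$\mathbb P'\min(W^TVW,1/\Delta)\le2E_v\mathbb P'\min\{(v^TW)^2,1/\Delta\}\le2E_v\{\mathbb P(v^TW)^2+1\}\le4.$$

The weights $a_i=1\{W_i^TVW_i\le1/\Delta\}$ therefore satisfy

$$a\in[0,1]^{n_1},\qquad\sum_i(1-a_i)\le4\Delta n_1,\qquad\sum_ia_iW_i^TVW_i\le4n_1.$$

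The first two constraints define a compact convex set, and the last sum is bilinear in $(a,V)$. By the minimax theorem, a single $a$ in this set works for all such $V$. Thus $\sum_ia_iW_iW_i^T\preceq(4n_1/M)\Gamma_b$.

The set $\{i:a_i\ge1/2\}$ omits at most $8\Delta n_1$ points and satisfies the first inequality in (3). Taking traces shows that the sum of $W_i^T\Gamma_b^+W_i$ over this set is at most $8nP_n/M$. Deleting at most that many further points gives the second inequality. □

*Proof of Theorem 1* Note that $d!=n^{2+o(1)}$, $C^d=n^{o(1)}$, $n/M\le Cd$ and $P_n/M\to0$. Fourier inversion gives

$$\|\psi^{(j)}\|_\infty\le\int|t|^{j+1}e^{-h^2t^2/2}\,dt\le C^{j+1}\sqrt{j!}. \tag{7}$$

*The weights.* By (C1), $\mu_i=W_i^T\vartheta+\rho_i$, where $\vartheta_1=\beta_1$ and $\|\rho\|\le Cn^{-1/10}$. The same approximation bound applies to $f_1$. Let $\Pi$ project onto the design columns other than the first, and let $\mathbf T=(T_i)$. By (C2) and Hölder's inequality,

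$$E\|\Pi\mathbf T\|^2=E\sum_i\Pi_{ii}T_i^2\le P_n^{1/3}(nL)^{2/3}=o(n).$$

Also $\|\mathbf T\|^2/n\to1$ in probability. Consequently,

$$\|\sqrt n\,c-\mathbf T/\sqrt n\|=o_p(1),\qquad\sum_ic_i\mu_i=\beta_1+o_p(n^{-1/2}). \tag{8}$$

An observation outside $I$ is omitted by at least half of its $10d$ blocks. Lemma 1 therefore gives $|I^c|=o_p(n)$. Since $\sum_{i\notin I}T_i^2\le|I^c|^{1/3}(\sum_i|T_i|^3)^{2/3}$, we obtain

$$n\sum_{i\notin I}c_i^2=o_p(1). \tag{9}$$

*The block fits.* Condition on all the covariates, and let $\|\cdot\|_2$ be the conditional $L^2$ norm. By (3), the matrix $H_b=(W_i^T\Gamma_b^+W_l)_{i\in I_b,\,l\in b}$ has squared operator norm at most $Cd$ and rows of norm at most one. Each $W_i$, $i\in I_b$, lies in the range of $\Gamma_b$. Hence

$$\widehat\mu_{ib}-\mu_i=\delta_{ib}+\zeta_{ib},\qquad\delta_{ib}=(H_b\varepsilon_b)_i,\qquad\zeta_{ib}=(H_b\rho_b)_i-\rho_i,$$

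where $\varepsilon_b$ and $\rho_b$ are restrictions to the block.

The vectors $\delta_{\cdot b}$ are centred and independent over $b$. Their covariance matrices have diagonal entries at most $L$ and operator norms at most $Cd$. For $i\in I$, put $\zeta_i=\max_b|\zeta_{ib}|$. Then $\sum_i\zeta_i^2\le Cd^2n^{-1/5}$, so $\zeta_i\le1$ for large $n$.

Let $\bar\delta_i=(2d)^{-1}\sum_{b\in\mathcal B_i}\delta_{ib}$. Summing variances over blocks gives, for any numbers $a_i$ determined by the covariates,

$$\|\bar\delta_i\|_2^2\le C/d,\qquad\Big\|\sum_{i\in I}a_i\bar\delta_i\Big\|_2^2\le C\sum_ia_i^2. \tag{10}$$

If $|\widetilde\mu_i-\mu_i|>t$, at least half of $3d$ independent fits have an error exceeding $t$. Chebyshev's inequality and a union bound give probability at most $(C/t)^{3d}$. Therefore

$$\|(1+|\widetilde\mu_i-\mu_i|)^d\|_2\le C^d. \tag{11}$$

*Removing the median.* Let $\Psi_i(t)=\psi(Y_i-t)$, and let $Q_i$ be its Taylor polynomial of degree $d-1$ at $\widetilde\mu_i$. Expression (4) is the unique symmetric multi-affine function of the $2d$ fits that equals $Q_i(t)$ when all the fits equal $t$. It can thus be rewritten as

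$$\widehat\psi_i=\sum_{j<d}\frac{Q_i^{(j)}(\mu_i)}{j!}\,s_j(\delta_{ib}+\zeta_{ib}:b\in\mathcal B_i).$$

By Taylor's theorem and (7), for each $j<d$,

$$\frac{|Q_i^{(j)}(\mu_i)-\Psi_i^{(j)}(\mu_i)|}{j!}\le\frac{\|\psi^{(d)}\|_\infty|\widetilde\mu_i-\mu_i|^{d-j}}{j!(d-j)!}\le\frac{C^d(1+|\widetilde\mu_i-\mu_i|)^d}{\sqrt{d!}}.$$

The factors $s_j$ are independent of $\widetilde\mu_i$ and have $L^2$ norm at most $C^d$. By telescoping each product, deleting the $\zeta_{ib}$ changes $s_j$ by at most $C^d\zeta_i$ in $L^2$. Using (11), we get

$$\widehat\psi_i=\sum_{j<d}\frac{(-1)^j\psi^{(j)}(\varepsilon_i)}{j!}\,s_j(\delta_{ib}:b\in\mathcal B_i)+e_i, \tag{12}$$

where $\|e_i\|_2\le C^d\{(d!)^{-1/2}+\zeta_i\}$. By the Cauchy–Schwarz inequality, $\|\sum_{i\in I}c_ie_i\|_2=o(\|c\|)$.

*The remaining terms.* Multiply (12) by $c_i$ and sum over the members of $I$ in one half. Condition also on the errors in that half, which are independent of the blocks used. Terms involving different sets of blocks are then orthogonal.

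For a given set of $j$ blocks, the covariance matrix of the products $\prod_b\delta_{ib}$ is the entrywise product of $j$ block covariance matrices. Schur's inequality states that $\|\Sigma\circ\Sigma'\|\le\|\Sigma\|\max_i\Sigma'_{ii}$ for positive semidefinite matrices. The product therefore has norm at most $CdL^j$. Each $i$ occurs in $\binom{2d}j$ sets of blocks, each time with weight $\binom{2d}j^{-1}$. By (7), the terms with $j\ge2$ have total second moment at most

$$Cd\,\|c\|^2\sum_{j=2}^{d-1}\binom{2d}{j}^{-1}\frac{C^j}{j!}\le\frac{C\|c\|^2}{d}.$$

Within one half, the variables $\psi'(\varepsilon_i)-F(U_i)$ are bounded, centred, mutually independent, and independent of the $\bar\delta_i$. By (10), replacing $\psi'(\varepsilon_i)$ by $F(U_i)$ in the term $j=1$ also costs at most $C\|c\|^2/d$ in second moment. Adding the two halves gives

$$\sum_{i\in I}c_i\widehat\psi_i=\sum_{i\in I}c_i\psi(\varepsilon_i)-\sum_{i\in I}c_iF(U_i)\bar\delta_i+o_p(\|c\|).$$

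This is $O_p(\|c\|)$ by (2) and (10). Since $\psi'$ is bounded and Lipschitz, $|I^c|=o_p(n)$ and $\max_{i\in I}\|\bar\mu_i-\mu_i\|_2\to0$, we have $\widehat F-F_0=o_p(1)$.

Substitute these expansions in (5), and use (2), (8) and (9). This gives the stated expansion with

$$B_n=\|c\|^{-1}\sum_{i\in I}c_i\{1-F(U_i)/F_0\}\bar\delta_i,$$

taken as zero if $\widehat T=0$. The bound on $B_n$ follows from (10), and the normal limit follows from Lyapunov's theorem. □

Theorem 2(b) requires three lemmas. We call a function $v$ *centred at $\alpha$* if

$$\int(y-\alpha)v(y)\,dy=\int\psi(y-\alpha)v(y)\,dy=0.$$

**Lemma 2** *Under (D), there are functions $v_1,v_2,v_3$ with $|v_j|+|v_j'|\le Cg$ such that*

$$g_\alpha=g+\alpha v_1+\alpha^2v_2+\alpha^3v_3$$

*is centred at $\alpha$ for every real $\alpha$.*

*Proof of Lemma 2* The equation $h^2r'-yr=g'$, which is of the type introduced by Stein (1972), has the solution

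$$r_0(y)=-\frac1{h^2\phi_h(y)}\int_y^\infty g'(t)\phi_h(t)\,dt.$$

This function is even. Monotonicity of $g$ and $\phi_h$ on $(0,\infty)$ gives $0\le h^2r_0\le g$. Integrating the equation yields $g(y)=h^2r_0(y)+\int_y^\infty tr_0(t)\,dt$. It follows that $\int|t|^3r_0<\infty$, and that $\int_{|y|}^\infty r_0\le g(y)$ for $|y|\ge1$.

Put $m_j=\int t^jr_0$. Choose $r_1,r_2\in C_c^\infty(-1,1)$ whose moments of orders $0,1,2,3$ are $(0,m_0,0,3m_2)$ and $(0,0,2m_0/3,0)$, respectively. For $r_{[\alpha]}=r_0+\alpha r_1+\alpha^2r_2$, direct expansion gives

$$\int(t-\alpha)r_{[\alpha]}(t)\,dt=\int(t-\alpha)^3r_{[\alpha]}(t)\,dt=0. \tag{13}$$

Define

$$g_\alpha(y)=h^2r_{[\alpha]}(y)+\int_y^\infty(t-\alpha)r_{[\alpha]}(t)\,dt. \tag{14}$$

This is cubic in $\alpha$, and $g_0=g$. For $|y|\ge1$, (13) gives

$$g_\alpha(y)=g(y)-\alpha\operatorname{sgn}(y)\int_{|y|}^\infty r_0.$$

On $[-1,1]$ the coefficients $v_j$ are continuously differentiable and $g$ is bounded below. This proves the bounds on $v_j$.

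Finally, $\phi_h(y-\alpha)g_\alpha'(y)$ is the derivative of $h^2\phi_h(y-\alpha)r_{[\alpha]}(y)$. Integration by parts gives $\int\psi(y-\alpha)g_\alpha=0$. Another integration by parts, with (13), gives

$$\int(y-\alpha)g_\alpha=h^2\int(y-\alpha)r_{[\alpha]}+\tfrac12\int(y-\alpha)^3r_{[\alpha]}=0.\qquad\square$$

**Lemma 3** *Assume (D) and fix $0<a\le1$. For $J\ge3$, put $\alpha_l=al/J$. There is a function $v_*$ such that*

$$\int v_*=\int yv_*=0,\qquad\int\psi v_*=1,\qquad\int\psi(y-\alpha_l)v_*(y)\,dy=0\quad(1\le l\le J),$$

*and $|v_*|+|v_*'|\le C^JJ^{J/2}g$, where $C$ does not depend on $J$.*

*Proof of Lemma 3* Put $s^2=h^2+\tau^2$ and $\chi_j=\phi_s^{(j)}/\sqrt{j!}$. Then

$$x\chi_j(x)=-s^2\sqrt{j+1}\,\chi_{j+1}(x)-\sqrt j\,\chi_{j-1}(x),\qquad|\chi_{2J}(0)|\ge C^{-J}.$$

The absolute values of the coefficients of $\prod_{l=1}^J(1-x/\alpha_l)$ sum to at most $(2e/a)^J$. Applying the recurrence at most $J$ times gives

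$$\frac{\chi_{2J}(x)}{\chi_{2J}(0)}\prod_{l=1}^J(1-x/\alpha_l)=\sum_{j=J}^{3J}b_j\chi_j(x),\qquad\sum_j|b_j|\le C^JJ^{J/2}. \tag{15}$$

Set $v_*=-\sum_jb_j\phi_\tau^{(j-1)}/\sqrt{j!}$. Only derivatives of order at least two occur, so $\int v_*=\int yv_*=0$. Moreover, $\int\psi(y-x)v_*(y)\,dy=-(\phi_h*v_*')(x)$ is the function in (15). It equals one at zero and vanishes at $\alpha_1,\ldots,\alpha_J$.

The size bound follows from (D) and Cramér's inequality for Hermite functions, which gives $|\phi_\tau^{(j)}(y)|\le C^{j+1}\sqrt{j!}\,e^{-y^2/(4\tau^2)}$. □

Fix $\eta>0$. A *configuration* is a triple $(\alpha,g^{(1)},g^{(-1)})$ in which each $g^{(t)}$ is a density with three properties:

- It is centred at $\alpha$.
- Its translate $g^{(t)}(\alpha+\cdot)$ satisfies (6).
- Its Fisher information is at most a sufficiently large constant depending only on $g,h,\eta$.

For a signed measure $\nu$, write $\|\nu\|$ for the total mass of $|\nu|$.

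**Lemma 4** *Assume (D), and let $w\in C_c^\infty$ satisfy $\int w=\int yw=0$. For each integer $R\ge1$ there is a finitely supported signed measure $\nu_1$ on configurations, with $\|\nu_1\|\le C_wC^RR^{3R/2}$, such that*

$$\int\prod_{j=1}^kg^{(t_j)}(y_j)\,d\nu_1=\sum_{j=1}^kt_jw(y_j)\prod_{l\le k,\ l\ne j}g(y_l) \tag{16}$$

*for all $0\le k\le R$ and all $t_j\in\{-1,1\}$. In particular, $\nu_1$ has total mass zero.*

*Proof of Lemma 4* It suffices to treat $k=R$, because integrating out variables gives the other cases. Write

$$\mathcal D(u,v)=\sum_{j=1}^Rt_jv(y_j)\prod_{l\ne j}u(y_l).$$

Apply Lemma 3 with $J=3R$ and a small fixed $a$. Decompose $w=w_0+(\int\psi w)v_*$. Then $w_0$ has integral zero and is centred at zero.

By Lemma 2, $\alpha\mapsto\mathcal D(g_\alpha,v_*)$ is a polynomial of degree less than $J$. Its $J$th difference vanishes, so

$$\mathcal D(g,v_*)=\sum_{l=1}^J(-1)^{l-1}\binom Jl\mathcal D(g_{\alpha_l},v_*).$$

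For small $a$, each $g_{\alpha_l}$ is positive with integral between $1/2$ and $2$. Normalize these functions to be densities. Then $\mathcal D(g,w)$ is a linear combination of terms $\mathcal D(u,v)$, with total absolute weight at most $C_wC^R$. In each term, $u$ is a density, $\int v=0$, and $u$ and $v$ are centred at a common $\alpha\in[0,a]$. Furthermore,

$$|u-g|\le Cag,\qquad|u'|\le C(g+|g'|),\qquad|v|+|v'|\le\Lambda g,$$

where $\Lambda=C_wC^RR^{3R/2}$, and the constants in the first two bounds do not depend on $a$.

For $|x|\le a/\Lambda$ and sufficiently small $a$, the triple $(\alpha,u+xv,u-xv)$ is therefore a configuration. Here (6) follows from continuity of translation in $L^1\{(1+y^2)\,dy\}$.

The polynomial $Q(x)=\prod_j\{u(y_j)+xt_jv(y_j)\}$ has degree at most $R$. Put $x_0=a/(R\Lambda)$. The $R$th difference of $\{Q(x)-Q(0)\}/x$ vanishes, and hence

$$\mathcal D(u,v)=Q'(0)=\sum_{l=1}^R(-1)^{l-1}\binom Rl\frac{Q(lx_0)-Q(0)}{lx_0}. \tag{17}$$

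The total absolute weight in (17) is at most $2^{R+1}R\Lambda/a$. None of the weights depends on the $t_j$ or $y_j$. Combining the two representations gives $\nu_1$. □

*Proof of Theorem 2* Under (6), $F(U)$ and $G(U)$ are within $C\eta$ of $\int\psi'g$ and $\int\psi^2g$, and $E(\varepsilon^2\mid U)\le\sigma^2+\eta$. Part (a) follows from Theorem 1, with $L$ enlarged if necessary, and Minkowski's inequality. Relation (8) needs only $p_n=o(n)$. It shows that the LS error, multiplied by $\sqrt n$, is $n^{-1/2}\sum_iT_i\varepsilon_i+o_p(1)$. This proves (c).

For (b), we construct mixtures over $\mathcal P_n(g,\eta)$ that can be simulated from a parametric model with information close to $\sigma^{-2}$. Choose $3<\kappa<\liminf p_n/p_n^*$, and let $\epsilon>0$ satisfy

$$\frac{3(1+\epsilon)^2}{2\kappa}+3\epsilon<\frac12. \tag{18}$$

*The parametric model.* The function $w^*=g'+yg/\sigma^2$ is odd, belongs to $L^2(1/g)$, and has $\int yw^*=0$. The functional $w\mapsto\int yw$ is continuous on this space. By approximation, there is a nonzero odd $w\in C_c^\infty$ with

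$$\int yw=0,\qquad0<I_w:=\int(w-g')^2/g\le\sigma^{-2}+\epsilon.$$

For small $\theta$, let $\mathsf Q_\theta$ be the law of $(T,Y)$ when $T$ is a uniform random sign and, given $T$, the variable $Y-\theta T$ has density $g+\theta Tw$. The function $w/g$ is bounded and continuous, and $g$ has finite Fisher information. Hence this model is differentiable in quadratic mean at zero, with information $I_w$.

Put $n'=\lfloor(1+2\epsilon)n\rfloor$. Below, $\theta=\theta_0/\sqrt{n'}$ for a fixed real $\theta_0$.

*The group sizes.* Set

$$N=\lfloor\kappa p_n^*\rfloor,\quad\lambda_0=(1+\epsilon)n/N,\quad R=\lceil(1+\epsilon)\lambda_0\rceil,\quad K=\lfloor\epsilon\log n\rfloor.$$

For large $n$ we have $N\le p_n$ and $R\le K$. Let $L_0,\ldots,L_K$ be the Lagrange polynomials for the nodes $1+l/K$, $0\le l\le K$. The absolute values of all their coefficients sum to at most

$$\sum_{l=0}^K\frac{(3K)^K}{l!(K-l)!}\le(6e)^K.$$

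Let $b_l$ be the sum of the coefficients of $L_l$ of degrees at most $R$. Interpolation gives $\sum_lb_l(1+l/K)^k=1\{k\le R\}$ for $0\le k\le K$. Let $\nu_2$ put mass $e^{\lambda_0l/K}b_l$ at $\lambda_0(1+l/K)$. Then $\|\nu_2\|\le e^{\lambda_0}(6e)^K$ and

$$\int\frac{e^{-\lambda}\lambda^k}{k!}\,d\nu_2(\lambda)=\frac{e^{-\lambda_0}\lambda_0^k}{k!}1\{k\le R\},\qquad0\le k\le K. \tag{19}$$

Take $\nu=\nu_2\otimes\nu_1$, with $\nu_1$ from Lemma 4. This measure has total mass zero. We have $R\log R\sim(1+\epsilon)^2\kappa^{-1}\log n$ and $K/\lambda_0\to\infty$. By (18), for some $\delta>0$ and all large $n$,

$$\|\nu\|\le n^{1/2-2\delta},\qquad P\{\operatorname{Poisson}(2\lambda_0)>K\}\le(2e\lambda_0/K)^K\le n^{-3}. \tag{20}$$

*The prior.* For $\omega=(\lambda,\alpha,g^{(1)},g^{(-1)})$, let $\mathsf P_{\omega,\theta}$ be the law of the following group of observations. Its size is $k\sim\operatorname{Poisson}(\lambda)$. Given $k$, it consists of independent pairs $(T_j,Y_j)$, where $T_j$ is a uniform sign and $Y_j-\theta T_j$ has conditional density $g^{(T_j)}$.

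Put $\omega_0=(\lambda_0,0,g,g)$, $\pi_n=n^{-\delta}$ and

$$\Pi_\theta=(1-\pi_n)(\delta_{\omega_0}+\theta\nu)+\pi_n|\nu|/\|\nu\|,$$

where $\delta_{\omega_0}$ is a point mass. By (20), $|\theta|\,\|\nu\|\le\pi_n$ for large $n$, so $\Pi_\theta$ is a probability measure.

Draw $\omega_1,\ldots,\omega_N$ independently from $\Pi_\theta$, and generate the corresponding groups. Given the $\omega_j$, the pooled and labelled observations, in random order, form an i.i.d. sequence of independent Poisson length. The mean length is at least $(1+\epsilon)n$. The first $n$ observations therefore exist with probability tending to one, uniformly in the $\omega_j$.

Let $X$ consist of $T$, the indicators of groups $2,\ldots,N$, and $p_n-N$ independent standard normal variables. Let $Z$ be independent and uniform. Given the $\omega_j$, the law of one observation belongs to $\mathcal P_n(g,\eta)$. It has $\beta_1=\theta$, and $f$ is constant and equal to the centre of group 1.

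*Comparison of the experiments.* Let $\mathsf M_\theta=\int\mathsf P_{\omega,\theta}\,d\Pi_\theta$ be the marginal law of one group. Put $\xi_j=T_j(w/g)(Y_j-\theta T_j)$. By (16), (19) and (20), $\mathsf M_\theta$ is within $n^{-3}$ in total variation of $(1-\pi_n)\mathsf A_\theta+\pi_n\mathsf B_\theta$, where

$$\frac{d\mathsf A_\theta}{d\mathsf P_{\omega_0,\theta}}=1+\theta\,1\{k\le R\}\sum_{j\le k}\xi_j,\qquad\mathsf B_\theta=\int\mathsf P_{\omega,\theta}\frac{d|\nu|}{\|\nu\|}.$$

Since $\theta R\to0$, the first expression is a probability density bounded below by $1/2$ for large $n$.

Let $\mathsf A_\theta'$ be the law of a $\operatorname{Poisson}(\lambda_0)$ number of draws from $\mathsf Q_\theta$. Its density with respect to $\mathsf P_{\omega_0,\theta}$ is $\prod_{j\le k}(1+\theta\xi_j)$. Write $H$ for Hellinger distance and $v=\int w^2/g$. Given $k$, distinct products of the $\xi_j$ are orthogonal. Therefore

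$$H^2(\mathsf A_\theta,\mathsf A_\theta')\le2\left[e^{\lambda_0\theta^2v}-1-\lambda_0\theta^2v+\lambda_0\theta^2v\,P\{\operatorname{Poisson}(\lambda_0)\ge R\}\right].$$

This is $o(1/N)$, because $\lambda_0\theta^2=O(1/N)$, $\lambda_0\to\infty$ and $R\ge(1+\epsilon)\lambda_0$.

Configurations have uniformly bounded Fisher information, and $\lambda\le2\lambda_0$ on the support of $\nu$. Hence $H^2(\mathsf B_\theta,\mathsf B_0)\le C\lambda_0\theta^2=O(1/N)$. Now use $\pi_n\to0$, the joint convexity of $H^2$, and its subadditivity over products. We obtain

$$\left\|\mathsf M_\theta^{\otimes N}-\{(1-\pi_n)\mathsf A_\theta'+\pi_n\mathsf B_0\}^{\otimes N}\right\|\to0. \tag{21}$$

The second law in (21) can be simulated without knowing $\theta$ from $n'$ independent draws from $\mathsf Q_\theta$, except with probability tending to zero. Indeed, the number of draws needed is stochastically bounded by a Poisson variable of mean $(1+\epsilon)n$. Thus any estimator of $\beta_1$ gives a randomized estimator $\widetilde\theta$ in the parametric model. Its risk $E\min\{n(\widetilde\theta-\theta)^2,A\}$ is at most the worst-case risk of the original estimator plus $o(1)$.

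The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) states that, for a model differentiable in quadratic mean with information $I_w>0$ and any bowl-shaped loss $\ell$,

$$\sup_{\Theta\text{ finite}}\liminf_n\max_{\theta_0\in\Theta}E_{\theta_0/\sqrt{n'}}\,\ell(\sqrt{n'}\,\widetilde\theta-\theta_0)\ge E\ell(\xi/\sqrt{I_w}),\qquad\xi\sim N(0,1).$$

Randomization is covered by adjoining independent uniform variables to the observations. Taking $\ell(x)=\min\{x^2/(1+2\epsilon),A\}$ gives

$$\liminf_n\mathcal R_n(\eta,A)\ge E\min\left\{\frac{\xi^2}{(1+2\epsilon)I_w},A\right\}. \tag{22}$$

Let $A\to\infty$ and then $\epsilon\downarrow0$. □

*Proof of Theorem 3* In this proof, "centred at $\alpha$" means only that $\int\psi(y-\alpha)v(y)\,dy=0$. Configurations are defined accordingly. We first obtain a version of Lemma 4 without the factor $R^{3R/2}$.

Add two small, smooth, compactly supported bumps to $g$ at distant symmetric locations, and normalize. This gives an even density $\widetilde g$ satisfying (6) with $\eta/2$. It can be chosen so that $\phi_h*\widetilde g$ has a local maximum at some $z>0$. To see this, put bumps of a fixed shape and mass $\epsilon_0/t^2$ at $\pm t$, with $\epsilon_0$ small. Unimodality and finite variance give $(\phi_h*g)(t)=o(t^{-2})$, so the bump dominates near $t$ when $t$ is large. Thus $\widetilde g$ is centred both at $0$ and at $z$.

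As in Lemma 2, set

$$r_0(y)=-\frac1{h^2\phi_h(y-z)}\int_y^\infty\widetilde g'(t)\phi_h(t-z)\,dt.$$

The integral over the whole line is zero, and $\widetilde g$ is a multiple of $g$ outside a compact set. The monotonicity argument of Lemma 2 therefore applies in both tails. There $0\le h^2r_0\le\widetilde g$, and the corresponding tail integral of $r_0$ is at most $\widetilde g$. Integrating $h^2r_0'-(y-z)r_0=\widetilde g'$ gives $\int(y-z)r_0=0$.

Choose $r_1\in C_c^\infty$ with $\int r_1=0$ and $\int yr_1=\int r_0$. Define $\widetilde g_\alpha$ by (14), with $r_{[\alpha]}=r_0+(\alpha-z)r_1$. The first integral in (13) again vanishes. The family $\widetilde g_\alpha$ is quadratic in $\alpha$, is centred at $\alpha$, and has $\widetilde g_z=\widetilde g$. For $|\alpha|\le1$,

$$|\widetilde g_\alpha|\le C_1g,\qquad|\widetilde g_\alpha'|\le C_1(g+|g'|).$$

Next choose $r\in C_c^\infty$ with vanishing moments of orders $0,1,2$ and with $\int\phi_hr=-1/z$. Put

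$$e_\alpha(y)=h^2r(y)+\int_y^\infty(t-\alpha)r(t)\,dt.$$

This function has compact support and integral zero. It is linear in $\alpha$ and centred at $\alpha$, and $\int\psi e_z=-z\int\phi_hr=1$.

Let $w\in C_c^\infty$ be odd and nonzero, and write $w=w_0+(\int\psi w)e_z$. Formula (17) applies directly to $\mathcal D(\widetilde g,w_0)$, with $\Lambda$ depending on $w$ but not on $R$.

The term $\mathcal D(\widetilde g,e_z)$ is the value at $z$ of the polynomial $\alpha\mapsto\mathcal D(\widetilde g_\alpha,e_\alpha)$, whose degree is less than $3R$. Lagrange interpolation expresses it through the values at $\alpha_l=al/(3R)$, $0\le l\le3R$, with total absolute weight at most $C^R$. Each such value is the coefficient of $x^{R-1}$ in

$$\mathcal D(g_{\alpha_l}+x\widetilde g_{\alpha_l},e_{\alpha_l}).$$

Extract this coefficient by an $(R-1)$th difference with step $a/(C_1R)$, again at a cost of at most $C^R$. The first arguments now differ from $g$ by at most $Cag$. Normalize them and apply (17). We obtain (16) with $\widetilde g$ in place of $g$ and $\|\nu_1\|\le C_wC^R$, where $C$ does not depend on $w$.

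Now repeat the proof of Theorem 2(b) with base density $\widetilde g$, $\epsilon=1/10$ and $N=\lfloor C_0n/\log n\rfloor$. Here $(6e)^K\le n^{0.28}$, while $\lambda_0$ and $R$ are at most $2\log n/C_0$ for large $n$. Hence $R\le K$ and (20) hold for a sufficiently large $C_0$ that does not depend on $w$. The remaining steps are unchanged. They give (22) for $\mathcal R_n'$, with $I_w=\int(w-\widetilde g')^2/\widetilde g>0$.

There is no longer a constraint on $\int yw$, so $I_w$ can be made arbitrarily small. The right side of (22) then tends to $A$. □
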